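# A short proof of posterior consistency for partially observed Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc, Olsson and Roueff derived posterior consistency for fully dominated, partially observed Markov models from the consistency of approximate maximum likelihood estimators and a Kullback–Leibler condition on the prior. We give a short proof of their theorem, including non-compact parameter spaces, improper priors and non-stationary observations. On a compact set, we use that a draw from the posterior is itself an approximate maximum likelihood estimator. Outside a compact set, a union bound replaces the subadditive ergodic theorem and the Shannon–McMillan–Breiman theorem. The two logarithmic moment assumptions of the original theorem are not needed.

## 1. Introduction

Let $Z_n=(X_n,Y_n)$ be a Markov chain whose transition density depends on a parameter $\theta$, and suppose that only $Y_{1:n}=(Y_1,\dots,Y_n)$ is recorded. A prior $\lambda$, possibly of infinite mass, then yields a posterior $\lambda_n$. Posterior consistency means that, for data generated with the parameter $\theta_\star$, the posterior converges weakly to $\delta_{\theta_\star}$ with probability one. Douc, Olsson and Roueff [6] proved this without compactness assumptions on the state space or the parameter space. The purpose of this paper is to simplify their proof. All comparisons and result numbers refer to the 2016 arXiv text of [6].

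### 1.1. Previous work

The usual method goes back to Schwartz [13]: a Kullback–Leibler condition bounds the denominator in Bayes' formula from below, and tests bound the numerator from above; see also [2, 3]. For hidden Markov models (HMMs), suitable tests were constructed under mixing conditions in [7, 16]. Exponentially separating events also underlie the analysis of maximum likelihood in [4]. The principle that consistency of maximum likelihood entails Bayesian consistency is found in Strasser [14], whose proof uses Perlman's characterization [12] of the former.

The proof in [6], the only one we know at this level of generality, has four parts.

- The denominator is bounded by comparison with a complete-data likelihood.
- On compact sets, consistency of approximate maximum likelihood estimators (AMLEs) is converted into a uniform exponential bound on the likelihood ratio away from $\theta_\star$. This uses martingale convergence and a selection of near-maximizers along a random subsequence.
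- Outside a compact set, the likelihood is bounded with Kingman's subadditive ergodic theorem. It is then compared with the true likelihood through Barron's Shannon–McMillan–Breiman theorem for densities [1].
- Stationarity is removed by absolute continuity. For HMMs, this step and the first use exact coupling, following [9] and [15, Lemma 3.7].

### 1.2. Our approach

The main changes are in the second and third parts.

On a compact set, we never bound the supremum of the likelihood. The harmonic mean identity, familiar from [11], shows that a posterior draw is an AMLE. The assumed consistency of AMLEs therefore applies to the draw, and its law, which is the posterior, converges. No near-maximizer has to be selected, and the estimators are adapted by construction.

Outside a compact set, we use a frequency test in the manner of [13]. There is a set of observation blocks that has probability above $1/2$ under the truth, and arbitrarily small conditional probability under all distant parameters. The gap is wide enough for a union bound to suffice. Since no growth rate of a likelihood is computed, no logarithmic moment is required.

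For the denominator we keep the idea of [6], including its auxiliary hidden chain, and reduce it to one change of measure. Exact coupling is replaced by the classical fact behind it: tail events do not depend on the initial law.

Section 2 states the theorem. Section 3 gives the argument based on posterior draws, which is not specific to Markov models. Section 4 proves the theorem, and Section 5 concludes. The textbook results that we use are stated in Appendix A.

## 2. Fully dominated partially observed Markov models

### 2.1. Setting

Let $(\mathsf X,\mathcal X,\mu)$ and $(\mathsf Y,\mathcal Y,\nu)$ be $\sigma$-finite measure spaces, and put $\mathsf Z=\mathsf X\times\mathsf Y$. Let $(\Theta,d)$ be a metric space with its Borel $\sigma$-field. For $\theta\in\Theta$, let $\mathbf Q_\theta$ be a Markov kernel on $\mathsf Z$ with density $q_\theta(z,z')$ relative to $\mu\otimes\nu$, jointly measurable in $(\theta,z,z')$.

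Write $\mathbb P^\theta_\xi$ for the law of the chain $(Z_n)_{n\ge0}$ with kernel $\mathbf Q_\theta$ and $Z_0\sim\xi$, and put $\mathcal F_n=\sigma(Y_{1:n})$. Under this law, $Y_{1:n}$ has the $\nu^{\otimes n}$-density
$$
p_{\theta,\xi}(y_{1:n})=\int\prod_{k=1}^n q_\theta(z_{k-1},z_k)\,\xi(dz_0)\,\mu^{\otimes n}(dx_{1:n}),\qquad z_k=(x_k,y_k).
$$
A subscript $z$ stands for $\xi=\delta_z$.

**(B1)** Each $\mathbf Q_\theta$ has exactly one invariant probability $\pi_\theta$.

Fix $\theta_\star\in\Theta$, and abbreviate $\pi_\star=\pi_{\theta_\star}$, $p_\star=p_{\theta_\star,\pi_\star}$ and $\mathbb P=\mathbb P^{\theta_\star}_{\pi_\star}$. Unless another law is named, $\mathbb E$ and "a.s." refer to $\mathbb P$. The $\mathsf X$-marginal of a law $\xi$ on $\mathsf Z$ is written $\xi^X$.

The likelihood is computed with an arbitrary fixed initial law $\eta$. The prior $\lambda$ is a Borel measure that is finite on compact sets. Whenever the denominator lies in $(0,\infty)$, the posterior is
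$$
\lambda_n(A)=\frac{\int_A p_{\theta,\eta}(Y_{1:n})\,\lambda(d\theta)}{\int_\Theta p_{\theta,\eta}(Y_{1:n})\,\lambda(d\theta)}.
$$
We work with the normalized quantities
$$
L_n(\theta)=\frac{p_{\theta,\eta}(Y_{1:n})}{p_\star(Y_{1:n})},\qquad D_n(A)=\int_A L_n\,d\lambda,
$$
setting $L_n=0$ on the null event $\{p_\star(Y_{1:n})\notin(0,\infty)\}$. Off this event, $\lambda_n(A)=D_n(A)/D_n(\Theta)$.

### 2.2. Main result

An *AMLE on $K\subset\Theta$* is a $K$-valued, $(\mathcal F_n)$-adapted sequence $(\hat\theta_n)$ such that, a.s.,
$$
L_n(\hat\theta_n)>0\ \text{ for all } n,\qquad \liminf_{n\to\infty} n^{-1}\log L_n(\hat\theta_n)\ge0. \tag{1}
$$
Such a sequence satisfies the definition in [6], with the error term $\epsilon_n=\min\{0,n^{-1}\log L_n(\hat\theta_n)\}\to0$.

**(B2)** For every compact $K\ni\theta_\star$, every AMLE on $K$ converges a.s. to $\theta_\star$.

As in [6], there are two alternative sets of conditions on the densities and the prior. Below, $\mathrm{KL}$ is the Kullback–Leibler divergence.

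**Positive transition densities.** Put $\Delta(\theta)=\int\mathrm{KL}\big(\mathbf Q_{\theta_\star}(z,\cdot)\,\|\,\mathbf Q_\theta(z,\cdot)\big)\,\pi_\star(dz)$.

**(B3)** For all $\theta$ and $z$, the density $q_\theta(z,\cdot)$ is positive $\mu\otimes\nu$-a.e.

**(B4)** $\lambda(\Delta\le\delta)>0$ for every $\delta>0$.

**Hidden Markov models.**

**(C1)** $q_\theta((x,y),(x',y'))=k_\theta(x,x')\,g_\theta(x',y')$, where $k_\theta$ is the density of a Markov kernel $\mathbf K_\theta$ on $\mathsf X$, and $g_\theta$ is the density of a Markov kernel from $\mathsf X$ to $\mathsf Y$.

**(C2)** For all $\theta$ and $x$, the density $g_\theta(x,\cdot)$ is positive $\nu$-a.e.

**(C3)** $\lambda(\overline\Delta\le\delta)>0$ for every $\delta>0$, where
$$
\overline\Delta(\theta)=\iint\mathrm{KL}\big(g_{\theta_\star}(x,\cdot)\,\|\,g_\theta(x',\cdot)\big)\,\pi_\star^X(dx)\,\pi_\theta^X(dx').
$$

**(C4)** $\|\xi\mathbf K_\theta^n-\pi_\theta^X\|_{\rm TV}\to0$ for all $\theta$ and all probabilities $\xi$ on $\mathsf X$.

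**Non-compact parameter spaces.** For $A\subset\Theta$, put
$$
\hat p_A(y_{0:\ell})=\sup_{\theta\in A,\ x_0\in\mathsf X}p_{\theta,(x_0,y_0)}(y_{1:\ell}),\qquad \hat p_\emptyset=0.
$$
Like [6], we treat these suprema as measurable. Remark 3 shows that this convention can be dropped.

**(B5′)** There are $\ell\ge1$ and compact sets $C_1\subset C_2\subset\cdots$ such that $\hat p_{C_m^c}(Y_{0:\ell})\to0$ a.s. as $m\to\infty$.

**(B6′)** There is $n_0\ge1$ such that $\int p_{\theta,\eta}(Y_{1:n_0})\,\lambda(d\theta)<\infty$ a.s.

**Theorem 1.** *Assume (B1), (B2), (B5′), (B6′), and either (B3–4) or (C1–4). Let $\eta_\star$ be any initial law. Then, $\mathbb P^{\theta_\star}_{\eta_\star}$-a.s., the posterior $\lambda_n$ is well defined for all large $n$ and converges weakly to $\delta_{\theta_\star}$.*

The proof is given in Section 4.

*Remark 1.* Theorem 3 of [6] is this statement with the two additional assumptions
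$$
\mathbb E\big[\log^+\hat p_\Theta(Y_{0:\ell})\big]<\infty,\qquad \mathbb E\big[\log p_\star(Y_{n_0}\mid Y_{1:n_0-1})\big]>-\infty. \tag{2}
$$
Theorems 1 and 2 of [6], in which $\Theta$ is compact and $\lambda$ is finite, are also special cases. There (B5′) holds with $C_m=\Theta$, and (B6′) holds because $\iint p_{\theta,\eta}(y_1)\,\lambda(d\theta)\,\nu(dy_1)=\lambda(\Theta)<\infty$.

*Remark 2.* We keep (C3) as stated in [6], but it is restrictive. The triangle, Pinsker and Jensen inequalities give, for every $\theta$,
$$
\iint\|g_{\theta_\star}(x_1,\cdot)-g_{\theta_\star}(x_2,\cdot)\|_{L^1(\nu)}\,\pi^X_\star(dx_1)\,\pi^X_\star(dx_2)\le2\sqrt{2\overline\Delta(\theta)}.
$$
Thus (C3) forces the observations to be i.i.d. under $\mathbb P$. Our proof does not use this fact, and (B4) carries no such restriction.

## 3. A general approach through posterior draws

All our bounds on likelihoods come from the following standard observation.

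**Lemma 2.** *If $W_n\ge0$ are random variables with $\sup_n\mathbb E[W_n]<\infty$, then a.s. $W_n\le n^2$ for all large $n$.*

*Proof.* Markov's inequality gives $\sum_n\mathbb P(W_n>n^2)<\infty$. Apply the Borel–Cantelli lemma. ∎

In the next statement, $(\Omega,\mathcal F,(\mathcal F_n),\mathbb P)$ is any filtered probability space, and $K$ is a compact metric space with a finite Borel measure $\lambda$. The $L_n$ are arbitrary nonnegative $\mathcal B(K)\otimes\mathcal F_n$-measurable functions, and AMLEs are defined by (1).

**Proposition 3.** *Put $D_n=\int_KL_n\,d\lambda$ and let $\theta_\star\in K$. Suppose that*

*(i) a.s., $0<D_n<\infty$ for all $n$, and $\liminf_n n^{-1}\log D_n\ge0$;*

*(ii) every AMLE on $K$ converges a.s. to $\theta_\star$.*

*Then, a.s., $\rho_n(d\theta)=D_n^{-1}L_n(\theta)\,\lambda(d\theta)$ converges weakly to $\delta_{\theta_\star}$.*

*Proof.* Set $\rho_n=\delta_{\theta_\star}$ on the null event $\{D_n\notin(0,\infty)\}$, so that $\rho_n$ is a probability kernel from $(\Omega,\mathcal F_n)$ to $K$. By Fact A, there are $\mathcal F_n\otimes\mathcal B([0,1])$-measurable maps $\vartheta_n:\Omega\times[0,1]\to K$ such that $\vartheta_n(\omega,\cdot)$ has law $\rho_n(\omega,\cdot)$ under Lebesgue measure.

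Almost surely, $\rho_n$ is carried by $\{0<L_n<\infty\}$, and so
$$
\int_0^1\frac{D_n}{L_n(\vartheta_n(\cdot,u))}\,du=\int_{\{0<L_n<\infty\}}\frac{D_n}{L_n}\,\frac{L_n}{D_n}\,d\lambda\le\lambda(K).
$$
Apply Lemma 2 on $\Omega\times[0,1]$. For almost every $(\omega,u)$, we have $L_n(\vartheta_n)>0$ for all $n$ and $L_n(\vartheta_n)\ge D_n/n^2$ for all large $n$.

By (i) and Fubini's theorem, for almost every fixed $u$ the adapted sequence $(\vartheta_n(\cdot,u))$ is an AMLE. By (ii), it converges a.s. to $\theta_\star$. By Fubini's theorem again, for almost every $\omega$ we have $\vartheta_n(\omega,u)\to\theta_\star$ for almost every $u$. For such $\omega$ and every bounded continuous $f$, dominated convergence gives
$$
\int f\,d\rho_n=\int_0^1f(\vartheta_n(\omega,u))\,du\longrightarrow f(\theta_\star).\qquad ∎
$$

## 4. Proof of the main result

The assumptions of Theorem 1 are in force throughout this section.

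### 4.1. Preliminaries

Under every $\mathbb P^\theta_\xi$, the law of $Y_{1:n}$ is equivalent to $\nu^{\otimes n}$. Under (B3), this holds because $Z_{1:n}$ has an a.e. positive density. Under (C1–2), it already holds conditionally on the hidden chain. Hence, for each $\theta$, we have $0<L_n(\theta)<\infty$ a.s., and
$$
\mathbb E[L_n(\theta)\,W]=\mathbb E^\theta_\eta[W]\qquad\text{for every $\mathcal F_n$-measurable }W\ge0. \tag{3}
$$

The same positivity gives $\hat p_{\{\theta\}}(Y_{0:\ell})>0$ a.s. By (B5′), each $\theta$ therefore belongs to some $C_m$. Thus $\lambda$ is $\sigma$-finite, and we may use the Fubini–Tonelli theorem. In particular, $D_n(A)>0$ a.s. if $\lambda(A)>0$. Also $\mathbb E[D_n(A)]=\lambda(A)$, so $D_n(A)<\infty$ a.s. if $A$ is compact.

### 4.2. The denominator

**Lemma 4.** *Almost surely, $\liminf_n n^{-1}\log D_n(\Theta)\ge0$.*

*Proof.* Let $I$ denote $\Delta$ under (B3–4) and $\overline\Delta$ under (C1–4), and fix $\theta$ with $I(\theta)<\infty$. We use the weights $R_n$ of [6], recalled below, which satisfy
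$$
\mathbb E[R_nW]=\mathbb E^\theta_\eta[W]\quad\text{for every $\mathcal F_n$-measurable }W\ge0, \tag{4}
$$
$$
n^{-1}\log R_n\to-I(\theta)\quad\text{a.s.} \tag{5}
$$

*Under (B3),* let $R_n$ be the likelihood ratio of $Z_{1:n}$ between $\mathbb P^\theta_\eta$ and $\mathbb P$, so that (4) holds. We have $0<R_1<\infty$ a.s., and
$$
\log R_n=\log R_1+\sum_{k=2}^n\log\frac{q_\theta(Z_{k-1},Z_k)}{q_{\theta_\star}(Z_{k-1},Z_k)}.
$$
Since $\log^+t\le t$, the summands have integrable positive part. Their mean is $-\Delta(\theta)$, so (B1) and Fact B give (5).

*Under (C1–4),* enlarge the probability space by a chain $X'$, independent of $Z$, with kernel $\mathbf K_\theta$ and initial law $\eta^X$. Put
$$
R_n=\prod_{k=1}^n\frac{g_\theta(X'_k,Y_k)}{g_{\theta_\star}(X_k,Y_k)}.
$$
Given $(X,X')$, this weight changes the density of each $Y_k$ from $g_{\theta_\star}(X_k,\cdot)$ to $g_\theta(X'_k,\cdot)$, which proves (4).

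By (C2), a.s. $\log R_n=\sum_{k=1}^nf(Z_k,X'_k)$, where $f(x,y,x')=\log\{g_\theta(x',y)/g_{\theta_\star}(x,y)\}$ if this is a finite number, and $f=0$ otherwise. As in the first case, $f$ is integrable under $\pi_\star\otimes\pi_\theta^X$, with mean $-\overline\Delta(\theta)$. By (C1) and (C4), from any starting point, the laws of the independent variables $Z_n$ and $X'_n$ converge in total variation to $\pi_\star$ and $\pi^X_\theta$. Their joint law therefore converges in total variation to the product, and Lemma 7 of Appendix A gives (5).

*In both cases,* (4) and (3) with $W=1/L_n(\theta)$ give $\mathbb E[R_n/L_n(\theta)]=1$. By Lemma 2, $L_n(\theta)\ge R_n/n^2$ for all large $n$, a.s. Hence $\liminf_n n^{-1}\log L_n(\theta)\ge-I(\theta)$ a.s.

Now fix $\delta>0$. By Fubini's theorem, a.s. we have $e^{2\delta n}L_n(\theta)\to\infty$ for $\lambda$-almost every $\theta\in\{I\le\delta\}$. This set has positive measure, so Fatou's lemma gives $e^{2\delta n}D_n(\Theta)\to\infty$ a.s. Let $\delta$ tend to zero along a sequence. ∎

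### 4.3. The numerator outside a compact set

**Lemma 5.** *There is a compact set $K\ni\theta_\star$ such that $\limsup_n n^{-1}\log D_n(K^c)\le-\log2$ a.s.*

*Proof.* Put $\varepsilon=16^{-\ell}$. Since $p_\star(Y_{1:\ell})>0$ a.s., (B5′) provides $m$ such that the set
$$
B=\{y_{0:\ell}:\ \hat p_{C_m^c}(y_{0:\ell})\le\varepsilon\,p_\star(y_{1:\ell})\}
$$
satisfies $\mathbb P(Y_{0:\ell}\in B)>1/2$. Put $K=C_m\cup\{\theta_\star\}$ and $G_k=\{Y_{k:k+\ell}\in B\}$. For $n\ge n_0+\ell$, let $T_n\in\mathcal F_n$ be the event that at least $n/2$ of the events $G_{n_0},\dots,G_{n-\ell}$ occur. By Fact B, a.s. $T_n$ occurs for all large $n$.

Let $\theta\notin K$. The Markov property and the definition of $B$ give, for $k\ge1$,
$$
\mathbb P^\theta_\eta(G_k\mid Z_{0:k})=\int\mathbf 1_B(Y_k,y_{1:\ell})\,p_{\theta,Z_k}(y_{1:\ell})\,\nu^{\otimes\ell}(dy_{1:\ell})\le\varepsilon. \tag{6}
$$
On $T_n$, the event $\bigcap_{k\in J}G_k$ occurs for some set $J\subset\{n_0,\dots,n-\ell\}$ of at least $n/(2\ell)$ integers, all congruent modulo $\ell$. There are at most $2^n$ such sets. Since $G_k$ depends only on $Z_{0:k+\ell}$, we can apply (6) to the elements of $J$ one at a time, starting from the largest. This yields
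$$
\mathbb P^\theta_\eta(T_n\mid Z_{0:n_0})\le2^n\varepsilon^{n/(2\ell)}=2^{-n}. \tag{7}
$$

To integrate (7) against a possibly infinite prior, put $U=1/(1+D_{n_0}(\Theta))$. This variable is $\mathcal F_{n_0}$-measurable, and it is a.s. positive by (B6′). Using (3), then (7), then (3) again, we obtain
$$
\begin{aligned}
\mathbb E\big[U\mathbf 1_{T_n}D_n(K^c)\big]&=\int_{K^c}\mathbb E^\theta_\eta[U\mathbf 1_{T_n}]\,\lambda(d\theta)\\
&\le2^{-n}\int_\Theta\mathbb E^\theta_\eta[U]\,\lambda(d\theta)=2^{-n}\,\mathbb E[UD_{n_0}(\Theta)]\le2^{-n}.
\end{aligned}
$$
Since $T_n$ eventually occurs, Lemma 2 shows that a.s. $D_n(K^c)\le n^22^{-n}/U$ for all large $n$. ∎

*Remark 3.* If the suprema are not measurable, replace $B$ by a measurable hull relative to $\nu^{\otimes(\ell+1)}$. The probability of the hull still tends to one as $m\to\infty$. For fixed $\theta\notin K$ and $x_0$, the inequality $p_{\theta,(x_0,y_0)}(y_{1:\ell})\le\varepsilon p_\star(y_{1:\ell})$ defines a measurable superset of $B$, so it holds a.e. on the hull. Since $Z_k$ has a density for $k\ge1$, (6) remains true almost surely.

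### 4.4. Non-stationary observations

**Lemma 6.** *Let $N$ be a measurable set of observation sequences. If $\mathbb P(Y_{1:\infty}\in N)=0$, then $\mathbb P^{\theta_\star}_{\eta_\star}(Y_{1:\infty}\in N)=0$ for every $\eta_\star$.*

*Proof.* Under (B3), the law of $Z_1$ is equivalent to $\mu\otimes\nu$ for every initial law. The conditional law of $Y_{1:\infty}$ given $Z_1$ does not depend on the initial law, and the claim follows.

Under (C1–4), the conditional law of $Y_{1:\infty}$ given $X_{1:\infty}=x$ is $\Gamma_x=\bigotimes_{k\ge1}g_{\theta_\star}(x_k,\cdot)\,\nu$. Put $H=\{x:\Gamma_x(N)>0\}$. Whatever the initial law, $\{Y_{1:\infty}\in N\}$ is null if and only if $\{X_{1:\infty}\in H\}$ is null.

By (C2), changing finitely many coordinates of $x$ replaces $\Gamma_x$ by an equivalent measure. Hence, for each $n$, $\mathbf 1_H(x)$ is a measurable function of $x_{n:\infty}$ alone. The Markov property at time $n$ gives
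$$
\big|\mathbb P^{\theta_\star}_{\eta_\star}(X_{1:\infty}\in H)-\mathbb P(X_{1:\infty}\in H)\big|\le\|\eta_\star^X\mathbf K_{\theta_\star}^n-\pi_\star^X\|_{\rm TV}.
$$
The right side tends to zero by (C4), so the two probabilities are equal. ∎

### 4.5. Proof of Theorem 1

Take $K$ from Lemma 5, and recall that $D_n(K)<\infty$ a.s. By Lemmas 4 and 5, a.s. we have $0<D_n(\Theta)<\infty$ for all large $n$, and
$$
\lambda_n(K^c)=\frac{D_n(K^c)}{D_n(\Theta)}\longrightarrow0.
$$
In particular, $D_n(K)\ge D_n(\Theta)/2$ eventually, so $\liminf_n n^{-1}\log D_n(K)\ge0$ a.s. This forces $\lambda(K)>0$, and hence $D_n(K)>0$ a.s. for every $n$.

Condition (i) of Proposition 3 therefore holds, and condition (ii) is (B2). Thus $\lambda_n(\cdot\mid K)$ converges weakly to $\delta_{\theta_\star}$ a.s. Since $\lambda_n(K)\to1$, so does $\lambda_n$.

Finally, weak convergence to $\delta_{\theta_\star}$ is equivalent to $\int\min\{1,d(\theta,\theta_\star)\}\,\lambda_n(d\theta)\to0$. The event in the theorem therefore belongs to $\sigma(Y_{1:\infty})$, and Lemma 6 transfers the conclusion from $\mathbb P$ to $\mathbb P^{\theta_\star}_{\eta_\star}$. ∎

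*Remark 4.* The proof in [6] also yields exponential decay of $\lambda_n(A)$ for closed $A\not\ni\theta_\star$, although its theorems do not state this. It can be recovered from Proposition 3. Define stopping times by $\tau_0=0$ and
$$
\tau_j=\inf\{n>\tau_{j-1}:D_n(A\cap K)\ge e^{-n/j}\}.
$$
Replace $L_n$ by $L_n\mathbf 1_A$ at these times. Condition (i) persists by construction, and (ii) persists because $L_n$ has only decreased. The modified $\rho_n$ gives mass one to $A$ at each finite $\tau_j$, $j\ge1$, so a.s. some $\tau_j$ is infinite. Hence $\limsup_n n^{-1}\log D_n(A\cap K)<0$, and Lemmas 4 and 5 give $\limsup_n n^{-1}\log\lambda_n(A)<0$ a.s.

## 5. Conclusion

The three consistency theorems of [6] follow from a single argument whose only ergodic tool is Birkhoff's theorem. Lemma 2 is applied three times: to a complete-data weight, to the likelihood integrated outside a compact set, and to the reciprocal likelihood of a posterior draw. In applications, the moment conditions (2) no longer have to be checked. The consistency of AMLEs remains an assumption, as in [6], and must be verified for the model at hand, for instance by the methods of [4].

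## Appendix A. Standard results

Besides basic measure theory, we use two textbook facts.

**Fact A** (randomization; [8, Lemma 3.22]). *Let $\rho$ be a probability kernel from a measurable space $S$ to a standard Borel space $T$, for example a compact metric space. There is a measurable map $\vartheta:S\times[0,1]\to T$ such that, for every $s$, $\vartheta(s,\cdot)$ has law $\rho(s,\cdot)$ under Lebesgue measure.*

**Fact B** (ergodic theorem; [5, Chapter 5]). *Suppose that a Markov kernel on a measurable space has a unique invariant probability $\pi$. Then the chain $(V_k)$ started from $\pi$ is stationary and ergodic. By Birkhoff's theorem, $n^{-1}\sum_{k=1}^nf(V_{k:k+r})\to\mathbb E[f(V_{0:r})]$ a.s. whenever $f(V_{0:r})$ is integrable.*

The following consequence is classical (compare [10, Chapter 17]).

**Lemma 7.** *Let $(V_k)$ be a Markov chain with invariant probability $\pi$. Suppose that, from every starting point, the law of $V_n$ converges to $\pi$ in total variation. Then, for every real-valued $\pi$-integrable $f$ and every initial law $\xi$, we have $n^{-1}\sum_{k=1}^nf(V_k)\to\int f\,d\pi$ almost surely.*

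*Proof.* By dominated convergence, $\mathbb E_\xi[\phi(V_n)]\to\int\phi\,d\pi$ for every $\xi$ and every bounded measurable $\phi$. Taking $\xi$ invariant shows that $\pi$ is the only invariant probability. The event $S$ on which the averages converge to $\int f\,d\pi$ is shift invariant, and $\mathbb P_\pi(S)=1$ by Fact B. With $\phi(v)=\mathbb P_v(S)$, we get $\mathbb P_\xi(S)=\mathbb E_\xi[\phi(V_n)]\to\int\phi\,d\pi=1$. ∎
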